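\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{\mathbf A}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bS}{\mathbf S}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{{\mathrm T}}
\newcommand{\F}{{\mathrm F}}
\DeclareMathOperator{\tr}{tr}
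\DeclareMathOperator{\ran}{range}

\title{Upper and lower bounds for the overshoot of\\ randomized extended block Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized extended block Kaczmarz algorithm of Du, Si, and Sun converges exponentially in the mean square, but its error may grow before it decays. Existing estimates limit this growth only through the condition number. We bound it from both sides in terms of the rank $r$ and the number $t$ of column blocks. For the standard initial guess and the stepsize that optimizes their rate bound, the worst-case ratio of the mean square error to its initial value has order exactly $r2^{-d}$, where $d$ is the least integer with $\binom td\ge r$, provided that $r\ge3$ and $t\ge\lceil\log_2r\rceil^2$. For $r\ge2^t$ the ratio is exponential in $t$: it lies between a constant times $(3/2)^t$ and $1+2^{t-1}$. Similar bounds hold for every constant stepsize in their mean square convergence range. The lower bounds come from consistent systems whose column blocks are perfectly conditioned, and an explicit example shows exponential growth with probability at least $1/9$. Mixing the column probabilities with the uniform distribution reduces the worst case to order $t$.
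\end{abstract}

\section{Introduction}

The Kaczmarz method \cite{K} treats a linear system
$$\bA\bx=\bb,\qquad \bA\in\mathbb R^{m\times n},\quad \bb\in\mathbb R^m,$$
one equation at a time. For a consistent system its error never increases, and random row selection gives exponential convergence in the mean square \cite{SV}. To reach the minimum norm least squares solution $\bA^\dag\bb$ of an arbitrary system, Zouzias and Freris \cite{ZF} added a sequence $\bz^k$ that is updated with columns and tends to $\bb_\bot:=(\bI-\bA\bA^\dag)\bb$. This is the randomized extended Kaczmarz (REK) algorithm.

Du, Si, and Sun \cite{DSS} combined REK with the averaged block updates of Necoara \cite{N}. Their randomized extended block Kaczmarz (REBK) algorithm uses a stepsize $\alpha>0$, a partition $\{\cI_1,\dots,\cI_s\}$ of the rows, and a partition $\{\cJ_1,\dots,\cJ_t\}$ of the columns. Each iteration draws $j$ and $i$ independently with probabilities
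$$p_j:=\|\bA_{:,\cJ_j}\|_\F^2/\|\bA\|_\F^2,\qquad \pi_i:=\|\bA_{\cI_i,:}\|_\F^2/\|\bA\|_\F^2,$$
and sets
\begin{align*}
\bz^k&=\bz^{k-1}-\frac{\alpha}{\|\bA_{:,\cJ_j}\|_\F^2}\bA_{:,\cJ_j}(\bA_{:,\cJ_j})^\T\bz^{k-1},\\
\bx^k&=\bx^{k-1}-\frac{\alpha}{\|\bA_{\cI_i,:}\|_\F^2}(\bA_{\cI_i,:})^\T(\bA\bx^{k-1}-\bb+\bz^k)_{\cI_i}.
\end{align*}
Blocks of size one and $\alpha=1$ give REK in the form studied in \cite{Du}. The quality of the blocks is measured by $\beta_{\max}:=\max(\beta_{\max}^\cI,\beta_{\max}^\cJ)$, where
$$\beta_{\max}^\cI:=\max_i\frac{\|\bA_{\cI_i,:}\|_2^2}{\|\bA_{\cI_i,:}\|_\F^2},\qquad
\beta_{\max}^\cJ:=\max_j\frac{\|\bA_{:,\cJ_j}\|_2^2}{\|\bA_{:,\cJ_j}\|_\F^2}.$$

Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $\bA$, let $\kappa:=\sigma_1/\sigma_r$, and put
$$\widehat\rho:=1-(2\alpha-\alpha^2\beta_{\max})\sigma_r^2/\|\bA\|_\F^2 .$$
This number is smallest for $\alpha=1/\beta_{\max}$. For the standard initial guess $\bx^0=\mathbf 0$, $\bz^0=\bb$, for $0<\alpha<2/\beta_{\max}$, and for every $\varepsilon>0$, it is proved in \cite{DSS} that
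$$\E\|\bx^k-\bA^\dag\bb\|_2^2\le(1+\varepsilon)^k\widehat\rho^{\,k}\left(\|\bA^\dag\bb\|_2^2+\frac{(1+\varepsilon)\alpha^2\beta_{\max}^\cI\|\bb-\bb_\bot\|_2^2}{\varepsilon^2\|\bA\|_\F^2}\right).$$
For REK, the estimate in \cite{ZF} has the prefactor $1+2\kappa^2$, and Du \cite{Du} obtained
\begin{equation}\label{du}
\E\|\bx^k-\bA^\dag\bb\|_2^2\le\widehat\rho^{\,k}\left(\|\bA^\dag\bb\|_2^2+k\|\bb-\bb_\bot\|_2^2/\|\bA\|_\F^2\right).
\end{equation}
Later work covers general sampling matrices \cite{DS} and adaptive stepsizes \cite{WLWZ,ZHSX}. The estimate of Zeng, Han, Su, and Xie \cite{ZHSX} reduces to \eqref{du} for REK.

When $\bb$ is a leading left singular vector, the right-hand side of \eqref{du} rises to order $\kappa^2$ times its initial value. To our knowledge, no earlier estimate bounds the peak of the error independently of $\kappa$. The peak enters the iteration count only through a logarithm. However, it limits the prefactor in any convergence estimate, and it describes what may happen when the iteration is stopped early.

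In this paper we study the \emph{overshoot}
$$\gamma:=\sup_{k\ge0}\frac{\E\|\bx^k-\bA^\dag\bb\|_2^2}{\|\bA^\dag\bb\|_2^2}\qquad(\bx^0=\mathbf 0,\ \bz^0=\bb,\ \bA^\dag\bb\ne\mathbf 0).$$
For $0<\omega<2$, let $\Gamma_\omega(r,t)$ be the supremum of $\gamma$ over all systems of rank at most $r$, all row partitions, and all column partitions with at most $t$ blocks, when $\alpha=\omega/\beta_{\max}$. For $\omega=1$ our results are as follows.
\begin{itemize}
\item[(1)] For every system, $\gamma\le1+\min\{(r+1)/2,\,2^{t-1}\}$. The same minimum replaces $\kappa^2$ in a convergence estimate with rate $\widehat\rho$ (Theorem \ref{upper} and Remark \ref{omega1}).
\item[(2)] If $r\ge3$ and $t\ge\lceil\log_2r\rceil^2$, then $\Gamma_1(r,t)$ has order exactly $r2^{-d_*}$, where $d_*$ is the least $d$ with $\binom td\ge r$. If $r\ge2^t$, then $\Gamma_1(r,t)$ is at least a constant times $(3/2)^t$ (Theorem \ref{main}).
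\item[(3)] As $r\to\infty$, we have $\Gamma_1(r,t)=r^{1-o(1)}$ if and only if $t/\ln r\to\infty$ (Corollary \ref{thresholds}). Thus slightly more than logarithmically many blocks can be nearly as bad as single columns.
\item[(4)] There are explicit systems, with arbitrarily large $t$, on which the squared error of a single run grows by a factor $2^{t/32}$ with probability at least $1/9$ (Theorem \ref{run}).
\end{itemize}
The exponential growth is caused by sampling blocks according to their Frobenius norms. It disappears after a small change of the probabilities (Remark \ref{fix}). We do not determine the exact base of the exponential, which lies between $3/2$ and $2$.

Some of our tools are familiar. Lyapunov equations and trace identities for second moments are standard in the analysis of stochastic gradient methods for least squares \cite{DB,JKKNS}. The vector $\bz^k$ is the residual of a randomized coordinate descent method \cite{LL}, where dependence on the smallest sampling probability is also known \cite{QR}. The new ingredients are a bound that is uniform in the probabilities (Lemma \ref{powers}) and a family of matrices that matches it in the range stated in (2) (Lemma \ref{tree}).

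{\it Organization of the paper}. Section 2 contains the upper bounds. Section 3 constructs the examples and compares the two sides. Section 4 lists what remains open.

{\it Notation}. We write $[g]=\{1,\dots,g\}$, $a_+=\max(a,0)$, and $p_{\min}=\min_jp_j$. Coordinate vectors are denoted by $\be_v$, and $\preceq$ is the positive semidefinite order. The expectation given the first $k$ iterations is $\E_k$. We write $f\asymp g$ if $f/g$ lies between two positive constants that depend only on $\omega$. All blocks of $\bA$ are assumed to be nonzero.

\section{Upper bounds for the error of REBK}

In this section $\bz^0\in\bb+\ran(\bA)$, $\bx^0\in\ran(\bA^\T)$, and
$$\omega:=\alpha\beta_{\max}\in(0,2),\qquad \xi:=\omega/2 .$$
Multiplying $\bA$, $\bb$, and $\bz^0$ by one positive number does not change $\bx^k$. In Sections 2 and 3.1 we therefore normalize $\|\bA\|_\F^2=\alpha$. Put
$$\by^k:=\bx^k-\bA^\dag\bb,\qquad \bw^k:=\bz^k-\bb_\bot,\qquad q_j:=\omega p_j,\qquad \bH_j:=q_j^{-1}\bA_{:,\cJ_j}(\bA_{:,\cJ_j})^\T .$$
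The iteration becomes
\begin{equation}\label{iter}
\bw^k=(\bI-\omega\bH_j)\bw^{k-1},\qquad
\by^k=\by^{k-1}-\pi_i^{-1}(\bA_{\cI_i,:})^\T(\bA\by^{k-1}+\bw^k)_{\cI_i},
\end{equation}
with $\bw^k\in\ran(\bA)$ and $\by^k\in\ran(\bA^\T)$. We regard $\bH_j$ and $\bM:=\bA\bA^\T$ as operators on the $r$-dimensional space $\ran(\bA)$. With $\mu:=\sigma_r^2$, we have
\begin{equation}\label{basic}
\mathbf 0\preceq\bH_j\preceq\bI,\qquad \sum_jq_j\bH_j=\bM,\qquad \mu\bI\preceq\bM\preceq\omega\bI,
\end{equation}
and $\widehat\rho=1-(2-\omega)\mu\in[0,1)$.

\subsection{The accumulated error of the column updates}

Bounding each $\E\|\bw^k\|_2^2$ at the slowest rate introduces the factor $\kappa^2$. We estimate the sum over $k$ directly. Define
$$\mathcal R(\bN):=2\int_0^\infty e^{-u\bM}\bN e^{-u\bM}\,du,\qquad
\Psi(\bY):=\mathcal R\Big(\sum_jq_j\bH_j\bY\bH_j\Big).$$
The matrix $\mathcal R(\bN)$ is the unique solution $\bY$ of $\bM\bY+\bY\bM=2\bN$. Both maps are linear and preserve the order $\preceq$, and
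\begin{equation}\label{R}
\mathcal R(\bI)=\bM^{-1},\qquad \mathcal R(\bM)=\bI,\qquad \tr(\bM\mathcal R(\bN))=\tr\bN,\qquad \Psi(\bI)\preceq\bI .
\end{equation}
The last relation follows from $\bH_j^2\preceq\bH_j$.

\begin{lemma}\label{series}
We have $\E\|\bw^k\|_2^2\le\widehat\rho\,\E\|\bw^{k-1}\|_2^2$ and
$$\sum_{k=0}^\infty\E\|\bw^k\|_2^2=\frac12\sum_{d=0}^\infty\xi^d\,(\bw^0)^\T\Psi^d(\bM^{-1})\bw^0 .$$
\end{lemma}

\begin{proof}
Let
$$\mathcal T(\bY):=\sum_jp_j(\bI-\omega\bH_j)\bY(\bI-\omega\bH_j)=\bY-\bM\bY-\bY\bM+\omega\sum_jq_j\bH_j\bY\bH_j .$$
By \eqref{basic}, $\mathcal T(\bI)\preceq\bI-(2-\omega)\bM\preceq\widehat\rho\,\bI$. This gives the first claim, as in \cite{DSS}, and shows that $\bX:=\sum_{k\ge0}\mathcal T^k(\bI)$ converges. The sum to be computed is $(\bw^0)^\T\bX\bw^0$. The equation $\bX=\bI+\mathcal T(\bX)$ is equivalent to
$$\bX=\tfrac12\bM^{-1}+\xi\Psi(\bX).$$
Iterate this identity. The remainder $\xi^d\Psi^d(\bX)$ lies between $\mathbf 0$ and $\xi^d\|\bX\|_2\bI$, so it tends to zero.
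\end{proof}

\begin{lemma}\label{powers}
For every $d\ge0$,
$$\Psi^d(\bM^{-1})\preceq m_d\bM^{-1},\qquad
m_d:=\min\left\{\binom{t+d-1}{d},\ r,\ \frac{t}{\beta_{\max}},\ \frac1{p_{\min}},\ \kappa^2\right\}.$$
\end{lemma}

\begin{proof}
Write $\bY_d=\Psi^d(\bM^{-1})$. Since $m_0=1$, only $d\ge1$ needs proof. From $q_j\bH_j\preceq\bM$ we get $q_j\|\bH_j^{1/2}\bM^{-1/2}\|_2^2\le1$, and hence
\begin{equation}\label{lev}
\bH_j\bM^{-1}\bH_j\preceq q_j^{-1}\bH_j .
\end{equation}

We begin with the binomial bound. Number the blocks so that $q_1\le\dots\le q_t$, and define
$$\phi_0(i):=\frac1{q_i},\qquad
\phi_d(i):=\inf_{u\ge0}\Big\{u+\frac1{q_i}\sum_jq_j\big(\phi_{d-1}(j)-u\big)_+\Big\}.$$
We claim that $\bH_i\bY_d\bH_i\preceq\phi_d(i)\bH_i$ for all $i$ and $d$. For $d=0$ this is \eqref{lev}. If it holds for $d-1$, then for every $u\ge0$,
$$\sum_jq_j\bH_j\bY_{d-1}\bH_j\preceq\sum_jq_j\phi_{d-1}(j)\bH_j\preceq u\bM+\sum_jq_j\big(\phi_{d-1}(j)-u\big)_+\bI .$$
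Applying $\mathcal R$ gives
\begin{equation}\label{split}
\bY_d\preceq u\bI+\sum_jq_j\big(\phi_{d-1}(j)-u\big)_+\bM^{-1}.
\end{equation}
Multiplying by $\bH_i$ on both sides and using \eqref{lev} proves the claim for $d$.

Each $\phi_d(i)$ is nonincreasing in $i$, because $1/q_i$ is. If we take $u=\phi_{d-1}(i)$ in the definition of $\phi_d(i)$, the terms with $j\ge i$ therefore vanish, and
$$q_i\phi_d(i)\le\sum_{j\le i}q_j\phi_{d-1}(j).$$
Since $q_i\phi_0(i)=1$, induction yields $q_i\phi_d(i)\le\binom{i+d-1}{d}$. Now \eqref{split} with $u=0$ gives
$$\bY_d\preceq\sum_{j=1}^t\binom{j+d-2}{d-1}\bM^{-1}=\binom{t+d-1}{d}\bM^{-1}.$$

Next, by \eqref{basic} and \eqref{R},
$$\tr(\bM\bY_d)=\sum_jq_j\tr(\bH_j\bY_{d-1}\bH_j)\le\tr(\bM\bY_{d-1}).$$
Here $\tr(\bM\bY_0)=r$, and $\tr(\bM\bY_1)\le\sum_j\tr\bH_j=t/\beta_{\max}$ by \eqref{lev}. The second and third bounds follow from $\bY_d\preceq\tr(\bM\bY_d)\bM^{-1}$.

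Finally, $\bY_0\preceq\mu^{-1}\bI$, and \eqref{split} with $u=1/q_1$ gives $\bY_1\preceq q_1^{-1}\bI$. Since $\Psi(\bI)\preceq\bI$, both inequalities hold for all $\bY_d$ with $d\ge1$. The last two bounds follow from $\bI\preceq\sigma_1^2\bM^{-1}\preceq\omega\bM^{-1}$.
\end{proof}

\subsection{The mean square error}

We now pass from $\bz^k$ to $\bx^k$.

\begin{theorem}\label{upper}
Consider any linear system and any partitions. Let $\alpha=\omega/\beta_{\max}$ with $0<\omega<2$, let $\bz^0\in\bb+\ran(\bA)$, and let $\bx^0\in\ran(\bA^\T)$. For $0<\theta\le1$ put
$$\nu:=\widehat\rho+\theta(1-\widehat\rho),\qquad
C_\theta:=\omega+\frac{(1-\omega)^2}{\theta(2-\omega)},\qquad
Q:=\frac12\sum_{d=0}^\infty\xi^dm_d .$$
Then the iterates of {\rm REBK} satisfy
$$\E\|\bx^k-\bA^\dag\bb\|_2^2\le\nu^k\Big(\|\bx^0-\bA^\dag\bb\|_2^2+C_\theta Q\big(1+k(1-\nu)\big)\|\bA^\dag\bz^0\|_2^2\Big).$$
In particular, $\gamma\le1+Q/(2-\omega)$.
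\end{theorem}

\begin{proof}
We have $\|\bA_{\cI_i,:}\|_2^2\le\omega\pi_i$. Write $\by=\by^{k-1}$ and $\bw=\bw^k$. By \eqref{iter}, the average of $\|\by^k\|_2^2$ over the row index is at most
\begin{align*}
&\|\by\|_2^2-2(\bA\by)^\T(\bA\by+\bw)+\omega\|\bA\by+\bw\|_2^2\\
&\qquad=\|\by\|_2^2-(2-\omega)\|\bA\by\|_2^2+2(\omega-1)(\bA\by)^\T\bw+\omega\|\bw\|_2^2\\
&\qquad\le\|\by\|_2^2-(1-\theta)(2-\omega)\|\bA\by\|_2^2+C_\theta\|\bw\|_2^2\ \le\ \nu\|\by\|_2^2+C_\theta\|\bw\|_2^2 .
\end{align*}
We used Young's inequality and $\|\bA\by\|_2^2\ge\mu\|\by\|_2^2$. Put $a_l=\E\|\bw^l\|_2^2$. Since $(\bw^0)^\T\bM^{-1}\bw^0=\|\bA^\dag\bz^0\|_2^2$, Lemmas \ref{series} and \ref{powers} give
\begin{equation}\label{al}
a_l\le\nu a_{l-1},\qquad \sum_{l\ge0}a_l\le Q\|\bA^\dag\bz^0\|_2^2 .
\end{equation}
Consequently, for $k\ge1$,
$$\E\|\by^k\|_2^2\le\nu^k\|\by^0\|_2^2+C_\theta\sum_{l=1}^k\nu^{k-l}a_l\le\nu^k\Big(\|\by^0\|_2^2+C_\theta\sum_{l=0}^{k-1}\nu^{-l}a_l\Big).$$
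The sequences $\nu^{-l}a_l$ and $\nu^l$ are nonincreasing. By Chebyshev's sum inequality,
$$\sum_{l=0}^{k-1}\nu^{-l}a_l\le\frac{k}{\sum_{l<k}\nu^l}\sum_{l=0}^{k-1}a_l\le\big(1+k(1-\nu)\big)\sum_{l\ge0}a_l,$$
where the last step uses $\nu^k\le1/(1+k(1-\nu))$. This proves the estimate. For the bound on $\gamma$, take $\theta=1$, so that $\nu=1$ and $C_1=1/(2-\omega)$.
\end{proof}

\begin{remark}\label{omega1}
For $\alpha=1/\beta_{\max}$ we have $C_\theta=1$, so we may let $\theta\to0$. Since $\sum_d\binom{t+d-1}{d}\xi^d=(1-\xi)^{-t}$, the standard initial guess gives
$$\E\|\bx^k-\bA^\dag\bb\|_2^2\le\widehat\rho^{\,k}\Big(1+\tfrac12\min\{\kappa^2+1,\ r+1,\ 2^t\}\big(1+k(1-\widehat\rho)\big)\Big)\|\bA^\dag\bb\|_2^2 .$$
For the worst $\bb$, the corresponding factor in \eqref{du} is $1+\kappa^2k(1-\widehat\rho)$.
\end{remark}

\begin{remark}\label{fix}
Suppose that column block $j$ is drawn with probability $p_j'=(p_j+1/t)/2$, and that the two update formulas are unchanged. Lemma \ref{series} and the bound $1/p_{\min}$ in Lemma \ref{powers} use only \eqref{basic}. They therefore apply with $\bM'=\sum_j\omega p_j'\bH_j\succeq\bM/2$ and $1/p'_{\min}\le2t$. Thus \eqref{al}, and with it Theorem \ref{upper}, holds for $1/2\le\theta\le1$ with $Q=4t/(2-\omega)$. The overshoot is then $O(t)$, and the rate is at most $(1+\widehat\rho)/2$.
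\end{remark}

\section{Lower bounds for the error of REBK}

\subsection{The overshoot in the mean square}

In the next two lemmas $\alpha=\omega/\beta_{\max}^\cJ$ with $0<\omega<2$, the initial guess is standard, and the row partition is arbitrary. The partition with a single row block has $\beta_{\max}=\beta_{\max}^\cJ$, because $\|\bA\|_2^2\le\sum_j\|\bA_{:,\cJ_j}\|_2^2$. Hence lower bounds for $\gamma$ in this setting are lower bounds for $\Gamma_\omega$. Also, Section 2.1 still applies, since $\bw^k$ does not depend on the row partition. Put
$$\bS:=\sum_{k=0}^\infty\E\big[\bw^k(\bw^k)^\T\big].$$
We first show that slowly decaying components of $\bw^k$ force a large error in $\bx^k$.

\begin{lemma}\label{transfer}
Let $\|\bA^\dag\bb\|_2=1$ and $\mu\le1/4$. Let $\bP$ be the spectral projector of $\bM$ for the interval $[\mu,2\mu]$. Then
\begin{equation}\label{point}
\E\|\bP\bw^k\|_2^2\le2^{10}\mu\gamma\qquad(k\ge0).
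\end{equation}
If, moreover, $\tr(\bP\bS)\ge\zeta\tr\bS$ for some $\zeta\in(0,1]$, then
$$\gamma\ge\frac{(2-\omega)\tr(\bP\bS)}{2^{12}\ln(2/\zeta)} .$$
\end{lemma}

\begin{proof}
By \eqref{iter}, $\E_k\bw^{k+l}=(\bI-\bM)^l\bw^k$ and
$$\E_k\by^{k+l}=(\bI-\bA^\T\bA)\E_k\by^{k+l-1}-\bA^\T\E_k\bw^{k+l}.$$
Induction gives the formula for the expected error found in \cite{DSS}:
\begin{equation}\label{mean}
\E_k\by^{k+l}=(\bI-\bA^\T\bA)^l\by^k-l\bA^\T(\bI-\bM)^l\bw^k .
\end{equation}
Since $\|\bI-\bA^\T\bA\|_2\le1$, Jensen's inequality yields
$$l^2\,\E\|\bA^\T(\bI-\bM)^l\bw^k\|_2^2\le2\E\|\by^k\|_2^2+2\E\|\by^{k+l}\|_2^2\le4\gamma .$$
Take $l=\lfloor1/(4\mu)\rfloor$. Then $l\ge1/(8\mu)$ and $(1-2\mu)^l\ge1/2$, so the left-hand side is at least $\E\|\bP\bw^k\|_2^2/(256\mu)$. This proves \eqref{point}.

Let $L=\ln(2/\zeta)/(2-\omega)$ and $N=\lceil L/\mu\rceil$. Since $L>1/4$, we have $\mu N\le2L$. By Lemma \ref{series},
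$$\sum_{k\ge N}\E\|\bw^k\|_2^2\le\big(1-(2-\omega)\mu\big)^N\tr\bS\le\tfrac\zeta2\tr\bS\le\tfrac12\tr(\bP\bS).$$
Summing \eqref{point} over $k<N$ now gives $\frac12\tr(\bP\bS)\le2^{11}L\gamma$.
\end{proof}

Our matrices are built on trees whose edges are the columns. Each vertex passes about $\xi$ times its accumulated error to every one of its children. One block can contain many disjoint edges, so the tree can have exponentially many vertices compared with the number of blocks.

\begin{lemma}\label{tree}
Let $0<\omega<2$, $g\ge0$, and $h\ge1$. Let $\cF$ be a family of $\tau\ge1$ subsets of $[g]$ that is closed under taking subsets. There is a consistent system of rank at most $\tau(h+2)$ with $1+g+h$ column blocks, each consisting of $\tau$ orthogonal columns of equal norm, such that for $\alpha=\omega\tau=\omega/\beta_{\max}^\cJ$ and every row partition,
$$\gamma\ge\frac{h}{2^{13}\ln(8/\xi)}\sum_{v\in\cF}\xi^{|v|+1}.$$
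\end{lemma}

\begin{proof}
\emph{The system.} The vertices are the members of $\cF$ and the $\tau h$ \emph{leaves} $v\cup\{j\}$ with $v\in\cF$ and $g<j\le g+h$. The root $\emptyset$ has color $0$. Any other vertex $v$ has color $\max v$ and parent $v^-=v\setminus\{\max v\}$. Fix $\delta\in(0,1)$ so small that
$$\xi_\delta:=\frac{\omega(1-\delta)}{2-\omega\delta}\le\xi\qquad\text{satisfies}\qquad \xi_\delta^{\,g+1}\ge\tfrac23\xi^{g+1}.$$
Define the unit vectors
$$\bu_\emptyset:=\be_\emptyset,\qquad \bu_v:=\sqrt\delta\,\be_v-\sqrt{1-\delta}\,\be_{v^-}\quad(v\ne\emptyset).$$
Vertices of one positive color have distinct parents, and these lie in $\cF$ and have smaller colors. Thus each color has at most $\tau$ vertices, and their vectors have disjoint supports.

Complete the vectors of each color to $\tau$ orthonormal vectors by using coordinate vectors from a common pool of at most $\tau$ extra coordinates. Unused extra coordinates are discarded. Colors $j>g$ need none. For $0<\varepsilon<1$ and $0\le j\le g+h$, put
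$$\ell(j):=\min(j,g+1),\qquad p_j:=\varepsilon^{\ell(j)}\Big/\sum_i\varepsilon^{\ell(i)},\qquad q_j:=\omega p_j .$$
Block $j$ of $\bA$ consists of the $\tau$ vectors of color $j$, multiplied by $\sqrt{q_j}$. Then $\|\bA\|_\F^2=\omega\tau=\alpha$, the sampling probabilities are the $p_j$, and each $\bH_j$ is an orthogonal projector.

The part of $\bA$ indexed by the vertices is triangular and nonsingular, and it is decoupled from the extra coordinates. So $\bA$ has full row rank, at most $\tau(h+2)$. Take $\bb=\sqrt{q_0}\,\be_\emptyset$. Then $\|\bA^\dag\bb\|_2=1$, and $\bw^k$ vanishes on the extra coordinates.

\emph{The limit of $\bS$.} By Lemmas \ref{series} and \ref{powers}, $\tr\bS$ is bounded independently of $\varepsilon$. Hence $\bS$ converges to a matrix $\bS^*$ along some sequence $\varepsilon\to0$. The identity $\bS-\mathcal T(\bS)=\bb\bb^\T$, divided by $q_0$, reads
\begin{equation}\label{lyap}
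\sum_j\varepsilon^{\ell(j)}\big(\bH_j\bS+\bS\bH_j-\omega\bH_j\bS\bH_j\big)=\be_\emptyset\be_\emptyset^\T .
\end{equation}
If $v$ has color $i$, then $\bH_j\be_v=\mathbf 0$ unless $j=i$ or $\ell(j)>\ell(i)$. Moreover, $\bH_i\be_v=\sqrt\delta\,\bu_v$ for $v\ne\emptyset$, and $\bH_0\be_\emptyset=\be_\emptyset$. The $(\emptyset,\emptyset)$ entry of \eqref{lyap} thus gives $\bS^*_{\emptyset,\emptyset}=1/(2-\omega)$.

Let $v'$ be a proper ancestor of $v$, and let $i$ be the color of $v'$. Then $\bH_j\be_v=\mathbf 0$ whenever $\ell(j)\le\ell(i)$. Divide the $(v',v)$ entry of \eqref{lyap} by $\varepsilon^{\ell(i)}$ and pass to the limit. This gives $\bu_{v'}^\T\bS^*\be_v=0$. The vector $\be_{v^-}$ is a linear combination of these $\bu_{v'}$, so $\bS^*_{v^-,v}=0$.

Now let $v\ne\emptyset$ have color $i$, and divide the $(v,v)$ entry by $\varepsilon^{\ell(i)}$. In the limit,
$$0=2\sqrt\delta\,\bu_v^\T\bS^*\be_v-\omega\delta\,\bu_v^\T\bS^*\bu_v
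=2\delta\bS^*_{v,v}-\omega\delta\big(\delta\bS^*_{v,v}+(1-\delta)\bS^*_{v^-,v^-}\big).$$
Thus $\bS^*_{v,v}=\xi_\delta\bS^*_{v^-,v^-}$, and therefore $\bS^*_{v,v}=\xi_\delta^{|v|}/(2-\omega)$. For the coordinate projector $\bP^*$ onto the leaves we obtain
\begin{equation}\label{mass}
\tr(\bP^*\bS^*)\ge\frac{2h}{3(2-\omega)}\sum_{v\in\cF}\xi^{|v|+1},\qquad
\frac{\tr(\bP^*\bS^*)}{\tr\bS^*}=\frac{h\xi_\delta}{1+h\xi_\delta}\ge\frac\xi3 .
\end{equation}

\emph{The smallest eigenvalues.} Put $\lambda=\delta q_{g+1}$, so that
$$\lambda^{-1}\bM=\delta^{-1}\sum_{j\le g}\varepsilon^{j-g-1}\bH_j+\delta^{-1}\sum_{j>g}\bH_j .$$
The columns of colors $j\le g$ span exactly the non-leaf coordinates. So the first term vanishes on the leaves and is $\succeq(c/\varepsilon)(\bI-\bP^*)$, with $c>0$ independent of $\varepsilon$. The second term does not depend on $\varepsilon$, and its principal submatrix on the leaves is the identity. Block inversion gives $\lambda\bM^{-1}\to\bP^*$. Consequently $\mu/\lambda\to1$, $\mu\to0$, and the projector $\bP$ of Lemma \ref{transfer} tends to $\bP^*$.

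By \eqref{mass}, a sufficiently small $\varepsilon$ in our sequence has
$$\mu\le\frac14,\qquad \tr(\bP\bS)\ge\frac\xi4\tr\bS,\qquad (2-\omega)\tr(\bP\bS)\ge\frac h2\sum_{v\in\cF}\xi^{|v|+1}.$$
Lemma \ref{transfer} with $\zeta=\xi/4$ finishes the proof.
\end{proof}

We can now compare the upper and lower bounds.

\begin{theorem}\label{main}
Let $0<\omega<2$ and $\xi=\omega/2$. There is a constant $c_\omega>0$ such that, for all $r,t\ge1$,
\begin{equation}\label{two}
c_\omega\max_{0\le d\le t}\xi^d\min\left\{r,\binom td\right\}\le\Gamma_\omega(r,t)\le1+\frac1{2(2-\omega)}\sum_{d=0}^\infty\xi^d\min\left\{r,\binom{t+d-1}d\right\}.
\end{equation}
Furthermore:
\begin{itemize}
\item[\rm(a)] If $r\ge3$ and $t\ge\lceil\log_2r\rceil^2$, then
$$\Gamma_\omega(r,t)\asymp r\,\xi^{d_*},\qquad d_*:=\min\left\{d:\binom td\ge r\right\}.$$
\item[\rm(b)] If $r\ge2^t$, then
$$c_\omega(1+\xi)^t\le\Gamma_\omega(r,t)\le1+\frac{(1-\xi)^{-t}}{2(2-\omega)} .$$
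\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds in \eqref{two} and (b) follow from Theorem \ref{upper}.

For the lower bound in \eqref{two}, we may assume $d\le t/2$, since otherwise replacing $d$ by $t-d$ increases the expression. As $\Gamma_\omega\ge1$, we may also assume $d\ge1$ and $r\ge3$. Put
$$h=\min\left\{\Big\lfloor\frac t{2d}\Big\rfloor,\Big\lfloor\frac r3\Big\rfloor\right\},\qquad g=t-1-h,\qquad
\tau=\min\left\{\Big\lfloor\frac r{3h}\Big\rfloor,\binom g{d-1}\right\}.$$
A uniformly random $(d-1)$-subset of $[t-1]$ meets $h$ given elements with probability at most $h(d-1)/(t-1)\le1/2$. Hence $\binom g{d-1}\ge\frac12\binom{t-1}{d-1}$, and in particular $\tau\ge1$. If $h=\lfloor r/3\rfloor$ or $\tau=\lfloor r/(3h)\rfloor$, then $\tau h\ge r/6$. Otherwise
$$\tau h\ge\frac t{8d}\binom{t-1}{d-1}=\frac18\binom td .$$
List the subsets of $[g]$ in order of nondecreasing cardinality, and let $\cF$ consist of the first $\tau$. This family is closed under taking subsets, and its members have at most $d-1$ elements. Lemma \ref{tree} gives a system with $t$ column blocks and rank at most $3\tau h\le r$, for which
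$$\gamma\ge\frac{\tau h\,\xi^d}{2^{13}\ln(8/\xi)}\ge\frac{\xi^d\min\{r,\binom td\}}{2^{16}\ln(8/\xi)} .$$

For the lower bound in (b), we may assume $t\ge2$. Apply Lemma \ref{tree} with $h=1$, $g=t-2$, and $\cF$ the family of all subsets of $[g]$. The rank is at most $3\cdot2^{t-2}$, and $\sum_{v\in\cF}\xi^{|v|+1}=\xi(1+\xi)^{t-2}$.

For (a), let $D=\lceil\log_2r\rceil\ge2$. Since $\binom tD\ge(t/D)^D\ge2^D\ge r$, we have $1\le d_*\le D$ and $d_*^2\le t$. The lower bound is \eqref{two} with $d=d_*$. In the series in \eqref{two}, the terms with $d\ge d_*$ sum to at most $r\xi^{d_*}/(1-\xi)$. For $d<d_*$,
$$\binom{t+d-1}d\Big/\binom td=\prod_{i=0}^{d-1}\Big(1+\frac{2i}{t-i}\Big)\le\exp\Big(\frac{d(d-1)}{t-d}\Big)\le e .$$
Also, $\binom t{d_*-1}<r$, and $\binom ti/\binom t{i+1}=(i+1)/(t-i)\le1/d_*$ for $i\le d_*-2$. Hence $\binom t{d_*-1-l}\le r/l!$ for $0\le l<d_*$. The terms with $d<d_*$ therefore sum to at most $e^{1+1/\xi}\,r\xi^{d_*-1}$. The additive $1$ in \eqref{two} equals the term $d=0$ of the series, so it is absorbed as well.
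\end{proof}

\begin{corollary}\label{thresholds}
Fix $\omega\in(0,2)$, and let $r\to\infty$ with $t=t(r)$. Then
\begin{itemize}
\item[\rm(i)] $\Gamma_\omega(r,t)=\Theta(r)$ if and only if $\liminf(\ln t/\ln r)>0$;
\item[\rm(ii)] $\Gamma_\omega(r,t)=r^{1-o(1)}$ if and only if $t/\ln r\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
We use \eqref{two} throughout. It always gives $\Gamma_\omega=O(r)$.

(i) If $t\ge r^c$ with $c>0$, then $\binom td\ge r$ for any fixed $d>1/c$ and large $r$. Conversely, if $t=r^{o(1)}$ along a subsequence, then every term of the series in \eqref{two} is $o(r)$ along it. Dominated convergence gives $\Gamma_\omega=o(r)$ on that subsequence.

(ii) Suppose that $t/\ln r\to\infty$. For any $\eta>0$ and $d=\lceil\eta\ln r\rceil$, we eventually have $\binom td\ge(t/d)^d\ge r$. So $\Gamma_\omega\ge c_\omega\xi\,r^{1-\eta\ln(1/\xi)}$.

Conversely, suppose that $t\le C\ln r$ along a subsequence. Choose a constant $u\in(0,1)$ such that $(1-u)^{-t}\le\sqrt r$ on it, and then $\eta\in(0,1)$ with $\xi u^{-\eta}<1$. Since $\binom{t+d-1}d\le u^{-d}(1-u)^{-t}$, we have
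$$\min\left\{r,\binom{t+d-1}d\right\}\le r^{1-\eta}\big(u^{-d}\sqrt r\big)^\eta .$$
Summing over $d$ gives $\Gamma_\omega=O(r^{1-\eta/2})$ on that subsequence.
\end{proof}

\begin{remark}
In Lemma \ref{tree} each block may be given its own extra coordinates. The proof of the bound on $\gamma$ is unchanged, and $\bA$ becomes square and nonsingular of order $n=\tau t$. Take $g=\tau-1$ and $h\ge\tau$, and let $\cF$ consist of the empty set and the singletons. Then $\gamma$ is at least a constant, depending on $\omega$, times $n$. Thus the worst case has order $n$ for every block size $\tau\le\sqrt{n/2}$ that divides $n$. The case $\tau=\omega=1$ with single rows is REK.
\end{remark}

\begin{remark}\label{balanced}
The other bounds in Lemma \ref{powers} also lead to the right order. Let $n=t\ge4$, let the column blocks be single columns, and let $\bA^\T\bA=(\xi/t)(\bI+\mathbf 1\mathbf 1^\T)$, where $\mathbf 1$ is the vector of ones. Then $\mu=\xi/t$ and $t/\beta_{\max}=1/p_{\min}=\kappa^2-1=t$. For $\bb=t^{-1/2}\bA\mathbf 1$, the first step gives $\bw^1=t^{-1/2}\bA(\mathbf 1-\xi(t+1)\be_j)$. Hence
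$$\|\bP\bw^1\|_2^2=\mu\xi^2(t+1)^2(t-1)/t^2\ge\mu\xi^2t,$$
and \eqref{point} yields $\gamma\ge2^{-10}\xi^2t$. Since $p_j'=p_j$ here, the order $t$ in Remark \ref{fix} is sharp too.
\end{remark}

\subsection{The overshoot in a single run}

A large mean square error could be due to very rare runs. The next example shows that exponential growth also occurs with constant probability. Its column updates form an averaging process \cite{AL} on a tree, with many disjoint edges averaged at once.

\begin{theorem}\label{run}
Let $a,d\ge2$ be integers, and put $\tau=a^{d-1}$ and $t=ad+2$. There are a nonsingular system of order $n=\tau t$, a row partition, and a partition into $t$ column blocks of size $\tau$, with $\beta_{\max}=1/\tau$, for which {\rm REBK} with $\alpha=1/\beta_{\max}$, $\bx^0=\mathbf 0$, and $\bz^0=\bb$ satisfies
$$\mathbb P\Big(\sup_k\|\bx^k-\bA^\dag\bb\|_2^2\ge16\,(a/16)^d\,\|\bA^\dag\bb\|_2^2\Big)\ge\frac19 .$$
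\end{theorem}

\begin{proof}
Index rows and columns by the words of length at most $d$ over the alphabet $[a]$. Let $v^-$ be the word $v$ without its last letter. The column of the empty word is $\be_\emptyset$, and the column of a word $v$ of length $l\ge1$ is $a^{-l/2}(\be_v-\be_{v^-})$.

The class $(l,c)$ consists of the $a^{l-1}$ words of length $l$ that end in $c$. Enlarge it to $\tau$ indices by appending to $\bA$, as direct summands, diagonal entries $\sqrt2\,a^{-l/2}$. No entries are needed for $l=d$. In the same way, enlarge the root class $\{\emptyset\}$ to $2\tau$ indices with diagonal entries $1$. The row blocks are the classes. The column blocks are the classes, except that the root class is split into two halves. The matrix is triangular and nonsingular. Take $\bb=\be_\emptyset$, so that $\bA^\dag\bb=\be_\emptyset$.

Every column block has $\tau$ orthogonal columns of equal norm. The row block $(l,c)$ has $\tau$ orthogonal rows, of squared norm $2a^{-l}$ if $l<d$ and $a^{-d}$ if $l=d$. For the root row block, the ratio of the squared spectral and Frobenius norms is $2/(2\tau+1)$. Hence $\beta_{\max}=1/\tau$, and all updates except that of the root row block are orthogonal projections.

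In particular, column block $(l,c)$ replaces the entries $\bz_v$ and $\bz_{v^-}$ by their mean, for every word $v$ in the class. The column block containing $\emptyset$ sets $\bz_\emptyset$ to zero. Thus all entries of $\bz^k$ are nonnegative. Up to the common factor $\tau/\|\bA\|_\F^2$, the probabilities are $2a^{-l}$ for column block $(l,c)$, $1$ for the column block containing $\emptyset$, and $a^{-d}$ for row block $(d,c)$.

Place a marker at $\emptyset$. With probability $2/3$, the first column block that acts on this coordinate is some $(1,c)$. In that case move the marker to the word $c$, where $\bz$ now equals $1/2$.

When the marker is at a word $v$ of length $l$ with $1\le l<d$, wait for the next column block that acts on $v$. If it is the class of $v$, leave the marker in place. If it is $(l+1,c)$, move the marker to $vc$. These two cases are equally likely, independently of the past. By nonnegativity, the marked entry retains at least half of its value in either case.

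With probability $1/2$, a sequence of $2d-3$ fair trials has at least $d-1$ successes. So with probability at least $\frac23\cdot\frac12$, the marker reaches a word $v$ of length $d$ with $\bz_v\ge4^{1-d}$.

From then on, $\bz_v$ stays fixed until the column block of $v$ is drawn again. Let $\pi$ be the probability of the row block of $v$, so that its column block has probability $2\pi$. The row block comes first with probability
$$\frac{\pi}{1-(1-\pi)(1-2\pi)}\ge\frac13 .$$
That row update enforces $a^{-d/2}\bx^k_v=\bb_v-\bz^k_v=-\bz^k_v$. Since $(\bA^\dag\bb)_v=0$, we get $\|\bx^k-\bA^\dag\bb\|_2^2\ge a^d16^{1-d}$.
\end{proof}

\begin{remark}
For $a=32$ the factor in Theorem \ref{run} exceeds $2^{t/32}$. For fixed $a$ and $d\to\infty$ it is $n^{1-\log_a16-o(1)}$, with only $t=O(\log n)$ column blocks. The expected error shows none of this growth. Indeed, for $\omega\le1$, formula \eqref{mean} and the inequality $(1-\lambda)^k(1+k\lambda)\le1$ on $[0,1]$ give $\|\E\bx^k-\bA^\dag\bb\|_2\le\|\bA^\dag\bb\|_2$ for all $k$.
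\end{remark}

\section{Concluding remarks}

For every fixed $\omega\in(0,2)$, the overshoot of REBK with stepsize $\omega/\beta_{\max}$ is bounded by a function of the rank alone, and also by a function of the number of column blocks alone. The first function is linear and the second is exponential, and neither type of growth can be avoided. The examples have the smallest value of $\beta_{\max}^\cJ$ that their block size permits. A choice of partition should therefore take into account the balance of the block norms as well as $\beta_{\max}$. When the norms cannot be balanced, the sampling of Remark \ref{fix} keeps the overshoot linear in $t$.

Our bounds agree up to constants for $t\ge\lceil\log_2r\rceil^2$, but not for all smaller $t$, and we have not optimized the constants. For unrestricted rank and $\omega=1$, we expect that $3/2$ is the correct base, but we have not proved this. The overshoot of the adaptive methods in \cite{WLWZ,ZHSX} is not covered by our analysis.

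\end{document}
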